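\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Sig}{\boldsymbol{\Sigma}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\lng}{\lambda_{\min}^{\mathrm{ng}}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\grad}{grad}

\title{The Privileged Gauge: How Small-Step Adam under Label Noise\\ Aligns Factored Models with Their Curvature}
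\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Changing the hidden basis of a factored model leaves its loss unchanged, but it changes how much of the curvature a diagonal preconditioner can correct. We prove that Adam selects a basis adapted to the curvature. We study warm-started Adam with step size $\eta\to0$ and $1-\beta_2=\eta^\gamma$, $1<\gamma<2$, when the gradient covariance at the solutions is $\rho^2$ times the Hessian, as it is under label noise. In a linear network of any depth whose width equals the rank of the target, almost every initialisation in the basin of the solutions leads to one singular mode per hidden neuron. For diagonal data covariances, each layer's Hessian block $H_l$ becomes diagonal, and Adam's denominator becomes the full-matrix preconditioner
\[
\rho H_l^{1/2}+\varepsilon_0 I .
\]
For orthogonally invariant models, linear or not, whose Hessian blocks are Kronecker up to a bounded factor, we prove a dimension-free bound on every stable basis at $\varepsilon_0=0$. It forces a power-law spectrum of exponent $s>1$ to appear on individual hidden coordinates. For Burer--Monteiro sensing of a fixed generic $V\times D$ factor under the spectrum $j^{-s}$, again at $\varepsilon_0=0$, Adam's preconditioned condition number grows with $s$ like $(VD)^{s/2}$ in the basis it selects, against $V^{s/2}D^{s}$ in a generic basis.
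\end{abstract}

\section{Introduction}
\label{sec:intro}

Adam~\citep{kingma} rescales coordinates one at a time, so it can correct only ill-conditioning that is aligned with the axes. Power-law matrix sensing, as studied by Kyo~\citep{kyo}, contains both aligned and unaligned ill-conditioning. At a solution $U\in\R^{V\times D}$ the expected Hessian is $\Sig\otimes N$ plus an exchange term, where $\Sig=\diag(j^{-s})$ and $N=U^\top\Sig U$. The factor $\Sig$ is diagonal and contributes $V^s$ to the condition number. The factor $N$ contributes about $D^s$, and at a generic solution no diagonal preconditioner can remove this part.

The Hessian also has $D(D-1)/2$ zero modes, which come from the gauge symmetry $U\mapsto UQ$. The analysis in~\citep{kyo} sets them aside, since moving along them changes neither the loss nor the Hessian spectrum. It does, however, replace $N$ by $Q^\top NQ$, so some solutions have a diagonal $N$. Stochastic gradient descent has no preference for them: it commutes with rotations, so from a rotation-invariant initialisation its gauge is uniformly distributed at all times.

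This paper asks which gauge Adam chooses. The same question arises in transformers, whose hidden states develop a privileged basis and a few very large coordinates. Experiments implicate Adam in both effects~\citep{elhage,he}.

\textbf{Main claim.}
Under label noise and with small steps, Adam drifts along the gauge orbit on a time scale of $\eta^{-2}$ steps, and the drift aligns the hidden basis with the curvature. For deep linear networks of minimal width with diagonal data covariances, the alignment is exact. At the point where Adam settles, its denominator $P_l$ on layer $l$ satisfies
\begin{equation}
\label{eq:main}
\boxed{P_l=\bigl(\E[g_lg_l^\top]\bigr)^{1/2}+\varepsilon_0I,}
\end{equation}
where $g_l$ is the stochastic gradient of that layer and the root is a \emph{matrix} square root. The right side is the layerwise full-matrix preconditioner~\citep{duchi} that Shampoo~\citep{shampoo} is designed to approximate.

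\textbf{Summary of results and scope.}
All statements concern the limit $\eta\to0$ described in \S\ref{sec:setup}.
\begin{enumerate}
\item \textbf{Reduction to a landscape problem (\S\ref{sec:flow}).} From almost every initialisation in the basin of the solutions, Adam settles at a second-order stationary point of an explicit potential $\Phi$. We call such points \emph{stable}. This step follows known ideas~\citep{lwa,lwl}, and we prove the version we need. Our contribution is the description of the stable points.
\item \textbf{Exact diagonalisation (\S\ref{sec:deep}).} In a linear network whose width equals the rank of the target, every hidden layer of a stable point realises a singular value decomposition. If the singular values are distinct, every interior weight matrix has one nonzero entry per row and column. This holds at every depth and for every $\varepsilon_0\ge0$.
\item \textbf{A dimension-free bound for nonlinear models (\S\ref{sec:general}).} Let $\varepsilon_0=0$. Suppose an orthogonally invariant model has Hessian blocks proportional to a common matrix $N$ up to a factor $K$. At a stable point, the number of diagonal entries of $N$ at each scale is at most $20K$ times the number of eigenvalues above a comparable scale. A spectrum $j^{-s}$ with $s>1$ therefore produces outlier coordinates.
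\item \textbf{Power-law matrix sensing (\S\ref{sec:sensing}).} With fresh measurements and $\varepsilon_0=0$, the basin has full measure. For a fixed generic ground truth, we determine the exponential growth in $s$ of the preconditioned condition number, both in Adam's gauge and in a generic one.
\end{enumerate}

\section{Problem Setup}
\label{sec:setup}

\textbf{Optimizer.}
At step $t$ we draw a fresh stochastic gradient $g_t=g(x_{t-1},\zeta_t)$ of a loss $L:\R^n\to[0,\infty)$, with $\zeta_t$ i.i.d. Warm-started Adam, that is, Adam without bias correction, is
\[
m_t=\beta_1m_{t-1}+(1-\beta_1)g_t,\qquad
v_t=\beta_2v_{t-1}+(1-\beta_2)g_t^{\odot2},\qquad
x_t=x_{t-1}-\eta P(v_t)^{-1}m_t,
\]
where $P(v)=\diag(\sqrt v+\varepsilon_0)$. We fix $\beta_1\in[0,1)$, $\varepsilon_0\ge0$, $m_0=0$ and $v_0\in(0,\infty)^n$. We then let $\eta\to0$ with
\[
1-\beta_2=\eta^\gamma,\qquad 1<\gamma<2 .
\]
The values $\eta=10^{-2}$ and $\beta_2=0.999$ used in~\citep{kyo} correspond to $\gamma=3/2$.

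\textbf{Loss and noise.}
Write $H=\nabla^2L$ and $\mathcal C(x)=\E[gg^\top]$, and let $h(x)$ be the vector of diagonal entries of $\mathcal C(x)$. For a matrix $M$, $\Diag(M)$ is its diagonal part.

\begin{assumption}[Regular solutions and well-specified noise]
\label{ass}
\leavevmode
\begin{enumerate}
\item[(i)] $L$ is real-analytic and vanishes on a closed analytic submanifold $\Gamma$. For $x\in\Gamma$, $\ker H(x)=T_x\Gamma$ and every $H_{kk}(x)$ is positive.
\item[(ii)] $\E g=\nabla L$, all moments of $g$ are locally bounded, and $\mathcal C$ is locally Lipschitz. On $\Gamma$, $\mathcal C=\rho^2H$ for a constant $\rho>0$.
\item[(iii)] The following potential has compact sublevel sets on $\Gamma$:
\[
\Phi(x)=\sum_{k=1}^n\phi\bigl(\rho^2H_{kk}(x)\bigr),\qquad \phi(u)=\int_0^u\frac{dv}{\sqrt v+\varepsilon_0}.
\]
\end{enumerate}
\end{assumption}

The identity in (ii) holds for least squares when each label carries fresh noise $\xi\sim\mathcal N(0,\rho^2)$ and $L$ is the excess risk. Indeed, at a solution the gradient of a predictor $f$ is $-\xi\nabla f$, while $H=\E[\nabla f\nabla f^\top]$. For well-specified likelihood models it is the Fisher identity.

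\textbf{Deep linear networks.}
Let $\ell\ge2$, let $M^\ast$ have rank $D$, and let all hidden widths equal $D$. For positive definite $\Sig_{\rm in}$ and $\Sig_{\rm out}$, set
\begin{equation}
\label{eq:deep}
L(W_1,\dots,W_\ell)=\tfrac12\bigl\|\Sig_{\rm out}^{1/2}(W_\ell\cdots W_1-M^\ast)\Sig_{\rm in}^{1/2}\bigr\|_F^2 .
\end{equation}
This is the excess risk for measurements $\langle A,M^\ast\rangle+\xi$ with $A=\Sig_{\rm out}^{1/2}G\Sig_{\rm in}^{1/2}$ and $G$ standard Gaussian.

\textbf{Power-law matrix sensing.}
Let $\Sig=\diag(\sigma_i)$ with $\sigma_i=i^{-s}$, and let $M^\ast=U^\ast U^{\ast\top}$ with $U^\ast\in\R^{V\times D}$ of rank $D$. Up to normalisation, the design of~\citep{kyo} is $A=\Sig^{1/2}\frac{G+G^\top}{2}\Sig^{1/2}$ with i.i.d.\ $G_{ij}\sim\mathcal N(0,\frac12)$. The excess risk is
\begin{equation}
\label{eq:bm}
L(U)=\tfrac14\bigl\|\Sig^{1/2}(UU^\top-M^\ast)\Sig^{1/2}\bigr\|_F^2 .
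\end{equation}
In both models $\Gamma=\{L=0\}$, and each step uses one fresh noisy measurement. The gradient is polynomial in the parameters and in Gaussian variables, so (ii) holds.

\section{The Slow Flow on the Solution Manifold}
\label{sec:flow}

We use two standard facts about differential equations.
\begin{enumerate}
\item[(F1)] Suppose a smooth vector field has a manifold of equilibria at which all transverse eigenvalues have negative real part. Then the set of points whose trajectories converge to a point of that manifold is open, and the limit map is smooth on it~\citep{falconer,lwa}.
\item[(F2)] For the gradient flow of an analytic function on an analytic Riemannian manifold, every precompact trajectory converges to a critical point~\citep{loj}. The starting points whose limit has a negative Hessian eigenvalue form a null set (see, e.g.,~\citep{bah}).
\end{enumerate}

Let $\mathcal B$ be the set of pairs $(x,v)$ for which the flow $\dot x=-P(v)^{-1}\nabla L(x)$, $\dot v=0$ converges to a point $\pi(x,v)\in\Gamma$. By (F1), $\mathcal B$ is an open neighbourhood of $\Gamma\times(0,\infty)^n$ and $\pi$ is smooth. We call $\{x:(x,v_0)\in\mathcal B\}$ the \emph{basin}. Give $\Gamma$ the Riemannian metric
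\[
P_x:=P(h(x))=\rho\,\Diag(H(x))^{1/2}+\varepsilon_0I .
\]

\begin{proposition}[Slow flow]
\label{prop:flow}
Under Assumption~\ref{ass}, let $x_0$ lie in the basin, and let $\bar x$ solve
\begin{equation}
\label{eq:flow}
\dot{\bar x}=-\tfrac14\grad\Phi(\bar x)\quad\text{on }\Gamma,\qquad \bar x(0)=\pi(x_0,v_0).
\end{equation}
For each $\tau>0$ and $t=\lfloor\tau/\eta^2\rfloor$, we have $(x_t,v_t)\to(\bar x(\tau),h(\bar x(\tau)))$ in probability as $\eta\to0$. For $0<\tau_1<\tau_2$ we also have, in probability,
\begin{equation}
\label{eq:loss}
\eta\sum_{\tau_1\le\eta^2t<\tau_2}L(x_t)\;\longrightarrow\;\frac{\rho^2}{4}\int_{\tau_1}^{\tau_2}\Tr\bigl(P_{\bar x}^{-1}H(\bar x)\bigr)\,d\tau .
\end{equation}
\end{proposition}

The proof is in Appendix~\ref{app:flow}. At $\varepsilon_0=0$, \eqref{eq:loss} says that the time-averaged loss is $\frac{\eta\rho}{4}\sum_kH_{kk}^{1/2}$ to leading order. We call this quantity the \emph{loss level}.

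\begin{definition}[Stable points and settling]
A point $x\in\Gamma$ is \emph{stable} if $\Phi$ has zero first derivative and nonnegative second derivative at $x$ along every smooth curve in $\Gamma$. Adam \emph{settles} at $x_\infty$ if, for every $r>0$ and with $t=\lfloor\tau/\eta^2\rfloor$,
\[
\lim_{\tau\to\infty}\limsup_{\eta\to0}\Pr\bigl(|x_t-x_\infty|+\|P(v_t)-P_{x_\infty}\|>r\bigr)=0 .
\]
\end{definition}

\begin{corollary}[Adam settles at a stable point]
\label{cor:settle}
Under Assumption~\ref{ass}, for every $v_0$ and almost every $x_0$ in the basin, Adam settles at a stable point.
\end{corollary}

\begin{proof}
By (iii) and (F2), the flow~\eqref{eq:flow} converges, and its limit is stable unless $\bar x(0)$ lies in a null subset of $\Gamma$. The map $\pi(\cdot,v_0)$ is the identity on $\Gamma$, so it is a submersion near $\Gamma$. It is invariant under the flow defining $\mathcal B$, so it is a submersion on the whole basin. Preimages of null sets are therefore null. Now apply Proposition~\ref{prop:flow}.
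\end{proof}

Corollary~\ref{cor:settle} does not say that Adam finds a global minimiser of $\Phi$. To describe its limit we must control every stable point.

\section{Exact Diagonalisation in Deep Linear Networks}
\label{sec:deep}

For the loss~\eqref{eq:deep}, put $\widetilde M=\Sig_{\rm out}^{1/2}M^\ast\Sig_{\rm in}^{1/2}$ and
\[
A_l=\Sig_{\rm out}^{1/2}W_\ell\cdots W_{l+1},\qquad B_l=W_l\cdots W_1\Sig_{\rm in}^{1/2},\qquad X_l=A_l^\top A_l,\qquad Y_l=B_lB_l^\top .
\]
On $\Gamma$ we have $A_lB_l=\widetilde M$. Neuron $a$ of hidden layer $l$ contributes the rank-one term $A_le_ae_a^\top B_l$ to this product. Perturbing $W_l$ by $E$ gives the loss $\frac12\|A_lEB_{l-1}\|_F^2$, so the Hessian block of layer $l$ is $H_l=X_l\otimes Y_{l-1}$.

\begin{theorem}[Adam selects the singular basis]
\label{thm:deep}
Consider~\eqref{eq:deep} with any depth $\ell\ge2$ and any $\varepsilon_0\ge0$. For almost every initialisation in the basin, Adam settles at a point with the following properties.
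\begin{enumerate}
\item[(a)] For $1\le l<\ell$, both $X_l$ and $Y_l$ are diagonal. The $D$ neurons of each hidden layer therefore contribute the $D$ terms of a singular value decomposition of $\widetilde M$.
\item[(b)] If the nonzero singular values of $\widetilde M$ are distinct, each of $W_2,\dots,W_{\ell-1}$ has exactly one nonzero entry in every row and column.
\item[(c)] If $\Sig_{\rm in}$ and $\Sig_{\rm out}$ are diagonal, every $H_l$ is diagonal and~\eqref{eq:main} holds for every layer.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Assumption~\ref{ass} holds.} Near $\Gamma$ all factors have rank $D$, so the product map is a submersion onto the manifold of rank-$D$ matrices. Hence $\Gamma$ is a manifold whose tangent space is the kernel of the differential, which equals $\ker H$. The blocks $H_l$ are positive definite. This gives (i).

For (iii), note that
\[
\Phi=\sum_{l=1}^\ell\sum_{a,b}\phi\bigl(\rho^2(X_l)_{aa}(Y_{l-1})_{bb}\bigr).
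\]
On a sublevel set, each product $\|A_l\|\|B_{l-1}\|$ is bounded above, while $\|A_l\|\|B_l\|\ge\|\widetilde M\|$. Since $B_0$ is fixed, these inequalities bound $A_1,A_2,\dots$ in turn. Since $A_\ell$ is fixed, they also bound $B_{\ell-1},B_{\ell-2},\dots$. The identity $A_lB_l=\widetilde M$ then bounds the $D$-th singular values of $A_l$ and $B_l$ from below. Thus $W_l=A_l^+\widetilde MB_{l-1}^+$ is bounded, which proves (iii). By Corollary~\ref{cor:settle}, it remains to prove (a)--(c) at every stable point.

\emph{Reduction to one layer.} Fix $1\le l<\ell$ and write $X=X_l$, $Y=Y_l$. For invertible $T$, the gauge change $(W_{l+1},W_l)\mapsto(W_{l+1}T,T^{-1}W_l)$ preserves $\Gamma$. It maps $(X,Y)$ to $(T^\top XT,T^{-1}YT^{-\top})$ and fixes all other $X_j$ and $Y_j$. Along such changes,
\[
\Phi=\text{const}+\sum_{a=1}^D\bigl[\psi_1(X_{aa})+\psi_2(Y_{aa})\bigr],
\]
where each $\psi_i(u)$ is a finite sum of terms $\phi(cu)$ with $c>0$. Since $\phi'(u)=1/(\sqrt u+\varepsilon_0)$, we have $\psi_i'>0$ and $\psi_i''<0$, and $u\psi_i'(u)$ is strictly increasing.

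\emph{First-order conditions.} Let $d_a=\psi_1'(X_{aa})$ and $d'_a=\psi_2'(Y_{aa})$. Differentiating along $T=I+te_ae_b^\top$ gives
\begin{equation}
\label{eq:balance}
d_bX_{ab}=d'_aY_{ab}\qquad\text{for all }a,b .
\end{equation}
In particular, $X_{ab}$ and $Y_{ab}$ vanish together. Suppose they are nonzero for some $a\ne b$. Comparing~\eqref{eq:balance} for $(a,b)$ and $(b,a)$ gives $d_ad'_a=d_bd'_b$. The diagonal case of~\eqref{eq:balance} reads $X_{aa}\psi_1'(X_{aa})=Y_{aa}\psi_2'(Y_{aa})$, so the diagonals of $X$ and $Y$ are ordered in the same way. If $X_{aa}>X_{bb}$, then $Y_{aa}>Y_{bb}$, and hence $d_ad'_a<d_bd'_b$, which is false. By symmetry, $X_{aa}=X_{bb}$ and $Y_{aa}=Y_{bb}$.

\emph{Second-order condition.} Let $T$ rotate the $(a,b)$ plane by the angle $t$. The two diagonal entries of $X$ become $X_{aa}\pm X_{ab}\sin2t$, and likewise for $Y$. The second derivative of $\Phi$ at $t=0$ is
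\[
8\psi_1''(X_{aa})X_{ab}^2+8\psi_2''(Y_{aa})Y_{ab}^2<0 .
\]
This contradicts stability. So $A_l$ has orthogonal columns and $B_l$ has orthogonal rows, which is (a).

If the singular values are distinct and $2\le l<\ell$, the rows of $B_l$ and of $B_{l-1}$ are nonzero multiples of the same $D$ singular vectors. Then $B_l=W_lB_{l-1}$ gives (b). For (c), $X_\ell=\Sig_{\rm out}$ and $Y_0=\Sig_{\rm in}$ are diagonal too. Hence every $H_l$ is diagonal, and $\rho\Diag(H_l)^{1/2}=(\rho^2H_l)^{1/2}$.
\end{proof}

Theorem~\ref{thm:deep} shows that a large $\varepsilon_0$ does not prevent alignment in this limit, because $\phi$ stays strictly concave. The same argument also removes surplus neurons.

\begin{remark}[Wide two-layer networks]
Replace the denominator by $\sqrt{v+\varepsilon_1}$ with $\varepsilon_1>0$, so that $\phi'(u)=(u+\varepsilon_1)^{-1/2}$. Then $P$ and $\phi$ are analytic at zero, and \S\ref{sec:flow} holds without the condition $H_{kk}>0$. Take $\ell=2$, a target of full rank $D$, and any width at least $D$. The product map is a submersion on $\Gamma$, and a bound on $\Phi$ bounds both factors. The proof above again makes $X$ and $Y$ diagonal, with $X_{aa}=0$ exactly when $Y_{aa}=0$. So exactly $D$ neurons survive, and all weights of the other neurons vanish.
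\end{remark}

\section{Stable Gauges of Orthogonally Invariant Models}
\label{sec:general}

The proof of Theorem~\ref{thm:deep} relies on exact Kronecker structure. That structure is generally lost in nonlinear models, and the exchange term already destroys it in~\eqref{eq:bm}. We now give an argument that tolerates a constant distortion.

Throughout this section $\varepsilon_0=0$. The parameters are $x=(U,\vartheta)$ with $U\in\R^{V\times D}$, and both $L$ and $\Gamma$ are invariant under $U\mapsto UQ$ for $Q\in\mathrm O(D)$. Let $H_i\in\R^{D\times D}$ now denote the Hessian block of row $i$ of $U$.

\begin{definition}[$K$-Kronecker blocks]
The blocks at $x$ are \emph{$K$-Kronecker with factor $N\succ0$} if there are $\sigma_i>0$ and $K_i\ge1$ such that
\[
\sigma_iN\preceq H_i\preceq K_i\sigma_iN,\qquad \sum_i\omega_iK_i\le K,\qquad\text{where }\omega_i=\frac{\sqrt{\sigma_i}}{\sum_j\sqrt{\sigma_j}} .
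\]
\end{definition}

No condition is placed on the Hessian entries that couple different rows.

\begin{theorem}[The spectrum appears on the diagonal]
\label{thm:general}
Let $x$ be a stable point whose blocks are $K$-Kronecker with factor $N$. Let $\lambda_1\ge\dots\ge\lambda_D$ be the eigenvalues of $N$.
\begin{enumerate}
\item[(a)] For every $\theta>0$,
\begin{equation}
\label{eq:count}
\#\{a:\theta^2\le N_{aa}<4\theta^2\}\;\le\;20K\cdot\#\{j:\lambda_j\ge\theta^2/(4K)\}.
\end{equation}
Consequently,
\begin{equation}
\label{eq:trace}
\sum_{i,a}(H_i)_{aa}^{1/2}\;\le\;160K^2\Bigl(\sum_i\sqrt{\sigma_i}\Bigr)\Tr N^{1/2}\;\le\;160K^2\sum_i\Tr H_i^{1/2}.
\end{equation}
\item[(b)] For $a\ne b$, we have $N_{ab}^2\le3(K-1)N_{aa}N_{bb}$.
\item[(c)] There is $c=c(D,K)>0$ such that, if $\lambda_{j+1}\le c\lambda_j$ for all $j<D$, then $c\Diag(N)\preceq N\preceq D\Diag(N)$.
\end{enumerate}
\end{theorem}

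The left side of~\eqref{eq:trace} is, up to the factor $\eta\rho/4$, the contribution of $U$ to Adam's loss level. In every gauge it is at least $\sum_i\Tr H_i^{1/2}$, the value obtained by diagonalising each block separately. So every stable gauge is within a dimension-free factor of that ideal.

To prove the theorem we write $\Phi$ as a sum of norms. Define
\[
S_i=\sigma_i^{-1}N^{-1/2}H_iN^{-1/2},\qquad \nu(w)=\sum_i\omega_i\sqrt{w^\top S_iw},\qquad F=N^{1/2}.
\]
At $UQ$ the blocks are $Q^\top H_iQ$, and the $\vartheta$-block is unchanged. Since $\phi(u)=2\sqrt u$, the potential on the orbit is a positive multiple of
\begin{equation}
\label{eq:orbit}
Q\mapsto\sum_{a=1}^D\nu(FQe_a),
\end{equation}
plus a constant.

\begin{lemma}[Geometry of the norm]
\label{lem:norm}
For nonzero $w$ and $u$, put $\Delta=\dist(u,\R w)$. Then
\begin{align}
&|w|\le\nu(w)=\langle\nabla\nu(w),w\rangle,\qquad|\nabla\nu(w)|\le\sqrt K,\qquad\bigl|\nabla\nu(w)-w/|w|\bigr|\le K-1,\label{eq:n1}\\
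&\nabla^2\nu(w)[u,u]\le K\Delta^2/|w|,\label{eq:n2}\\
&\nu(u)-|\langle\nabla\nu(w),u\rangle|\ge\Delta^2/(2\sqrt K|u|).\label{eq:n3}
\end{align}
\end{lemma}

\begin{proof}
Consider one norm $|w|_i=\sqrt{w^\top S_iw}$, where $I\preceq S_i\preceq K_iI$. It is $\sqrt{K_i}$-Lipschitz. Its gradient is the unit vector $w/|w|$ multiplied by the symmetric matrix $S_i|w|/|w|_i$, whose spectrum lies in $[K_i^{-1/2},K_i]$. Let $\Delta_i\in[\Delta,\sqrt{K_i}\Delta]$ be the distance from $u$ to $\R w$ in this norm, and let $\chi$ be the angle between $u$ and $w$ in its inner product. The second derivative in direction $u$ is $\Delta_i^2/|w|_i$. The analogue of the left side of~\eqref{eq:n3} is $|u|_i(1-|\cos\chi|)\ge\Delta_i^2/(2|u|_i)$. Average these bounds with weights $\omega_i$, using Jensen's inequality for $K_i^{1/2}$ and $K_i^{-1/2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
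Write $f_a=Fe_a$, $p_a=|f_a|=N_{aa}^{1/2}$, $\hat f_a=f_a/p_a$ and $n_a=\nabla\nu(f_a)$. Define $Z_{ab}=\langle n_a,f_b\rangle$. Differentiate~\eqref{eq:orbit} along $Q=e^{t\Omega}$, with $\Omega$ antisymmetric. Stability gives
\begin{equation}
\label{eq:soc}
Z=Z^\top,\qquad -\Tr(Z\Omega^2)\le\sum_b\nabla^2\nu(f_b)[F\Omega e_b,F\Omega e_b].
\end{equation}

\emph{Part (a).} Suppose $k$ columns have $p_a\in[\theta,2\theta)$. By homogeneity take $\theta=1$. Conditions~\eqref{eq:soc} hold for rotations of these columns alone, so in this step we restrict $F$ and $Z$ to them. Let $\Pi$ be the spectral projector of $F^\top F$ onto eigenvalues at least $1/(4K)$, and let $r$ be its rank. By interlacing, $r\le\#\{j:\lambda_j\ge1/(4K)\}$. Put $y_a=\Pi e_a$ and $\ell_a=\Pi_{aa}=|y_a|^2\in[0,1]$. Then
\[
\sum_a\ell_a=r,\qquad |Fy_a-f_a|\le\frac1{2\sqrt K}.
\]
We test~\eqref{eq:soc} with $\Omega_a=y_ae_a^\top-e_ay_a^\top$ and sum over $a$. When $r\ll k$, a typical such rotation rescales column $a$ while barely moving the others.

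For the left side,
\[
-\Tr(Z\Omega_a^2)=y_a^\top Zy_a+\ell_aZ_{aa}-2\ell_a(Z\Pi)_{aa},\qquad\sum_ay_a^\top Zy_a=\sum_a(Z\Pi)_{aa}.
\]
By~\eqref{eq:n1}, $Z_{aa}\ge1$ and $(Z\Pi)_{aa}=\langle n_a,Fy_a\rangle=Z_{aa}+\epsilon_a$ with $|\epsilon_a|\le\frac12$. The left sides therefore sum to
\[
\sum_a\bigl[(1-\ell_a)Z_{aa}+(1-2\ell_a)\epsilon_a\bigr]\ge k/2-r .
\]
For the right side, $F\Omega_ae_a=Fy_a-\ell_af_a$ lies within $1/(2\sqrt K)$ of $\R f_a$. By~\eqref{eq:n2} it contributes at most $1/4$. For $b\ne a$ we have $F\Omega_ae_b=-\Pi_{ab}f_a$, which contributes at most $4K\Pi_{ab}^2$. The right sides sum to at most $k/4+4Kr$. Hence $k\le4(4K+1)r\le20Kr$, which is~\eqref{eq:count}.

Summing over dyadic scales gives
\[
\sum_ap_a\le\sum_{\theta\in2^{\mathbb Z}}40K\theta\,\#\{j:\theta\le2\sqrt{K\lambda_j}\}\le160K^{3/2}\Tr N^{1/2}.
\]
The left side of~\eqref{eq:trace} equals $(\sum_i\sqrt{\sigma_i})\sum_a\nu(f_a)$, and $\nu(f_a)\le\sqrt Kp_a$. Together with $H_i\succeq\sigma_iN$, this proves~\eqref{eq:trace}.

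\emph{Part (b).} Assume $t=p_b/p_a\le1$, and let $\chi\in[0,\pi]$ be the angle between $f_a$ and $f_b$. Apply~\eqref{eq:soc} to the rotation of these two columns. By~\eqref{eq:n1} and~\eqref{eq:n2},
\[
p_a+p_b\le K\sin^2\chi\,\bigl(p_b^2/p_a+p_a^2/p_b\bigr).
\]
This inequality and the symmetry of $Z$ can be written as
\begin{equation}
\label{eq:pair}
t\le K(1-t+t^2)\sin^2\chi,\qquad\langle n_b,\hat f_a\rangle=t\langle n_a,\hat f_b\rangle .
\end{equation}
The first relation gives
\[
\cos^2\chi\le1-\frac1K+\frac{(1-t)^2}{1-t+t^2}\le(K-1)+\frac43(1-t)^2 .
\]
The second, with the last bound in~\eqref{eq:n1}, gives $(1-t)|\cos\chi|\le2(K-1)$. Hence $\cos^4\chi\le(K-1)\cos^2\chi+\frac{16}3(K-1)^2$, and so $\cos^2\chi\le3(K-1)$.

\emph{Part (c).} We first show that no two columns are nearly parallel, whatever the value of $K$. In the notation of (b), decomposing $\hat f_a$ along $\hat f_b$ gives $|\langle n_b,\hat f_a\rangle|\ge|\cos\chi|-\sqrt K\sin\chi$. By~\eqref{eq:pair}, the left side is at most $\sqrt Kt\le K^{3/2}\sin^2\chi$. If $\sin\chi<1/(2K)$, we would get $|\cos\chi|<3/4$, which is impossible. Thus
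\begin{equation}
\label{eq:angle}
\sin\chi\ge1/(2K).
\end{equation}

The bound $N\preceq D\Diag(N)$ holds for every $N\succeq0$. Suppose the lower bound fails for every $c$. Then there is a sequence of stable points with fixed $D$ and $K$ along which $\max_j\lambda_{j+1}/\lambda_j\to0$ and the Gram matrix of the $\hat f_a$ has smallest eigenvalue tending to zero. Order the columns so that $p_1\ge\dots\ge p_D$. Pass to a subsequence with $\hat f_a\to z_a$ and $n_a\to\bar n_a$. The vectors $z_a$ are then linearly dependent.

Put $E_{ab}=\langle\bar n_a,z_b\rangle$. By~\eqref{eq:n1}, \eqref{eq:n3}, \eqref{eq:angle} and the symmetry of $Z$,
\[
E_{bb}\ge1,\qquad|E_{ab}|<E_{bb}\ \ (a\ne b),\qquad E_{ab}=0\ \text{ if }p_a/p_b\to0 .
\]
We show by induction on $k=2,\dots,D$ that $z_1,\dots,z_k$ are independent and $p_k/p_{k-1}\to0$. By the earlier steps, $E_{ab}=0$ whenever $a>b$ and $b\le k-2$. The leading $k\times k$ minor of $E$ therefore equals
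\[
E_{11}\cdots E_{k-2,k-2}\,\bigl(E_{k-1,k-1}E_{kk}-E_{k,k-1}E_{k-1,k}\bigr)>0 .
\]
So $z_1,\dots,z_k$ are independent. Interlacing now gives $\lambda_k\ge c'p_k^2$ eventually, for some $c'>0$. It also gives $\lambda_{k-1}\le\sum_{a\ge k-1}p_a^2\le Dp_{k-1}^2$. Hence $p_k/p_{k-1}\to0$, which completes the induction. The case $k=D$ contradicts the dependence of the $z_a$.
\end{proof}

Part (a) has a direct consequence for heavy-tailed spectra.

\begin{corollary}[Outlier coordinates]
\label{cor:outlier}
In Theorem~\ref{thm:general}, suppose $c_1j^{-s}\le\lambda_j\le c_2j^{-s}$ for all $j$, where $s>1$. After sorting the coordinates,
\[
c_1'a^{-s}\le N_{aa}\le c_2'a^{-s}\qquad(1\le a\le D),
\]
with positive constants that depend only on $K$, $s$, $c_1$ and $c_2$.
\end{corollary}

\begin{proof}
Summing~\eqref{eq:count} over $\theta,2\theta,4\theta,\dots$ gives $\#\{a:N_{aa}\ge\theta^2\}\le C\theta^{-2/s}$, which is the upper bound. For $a\le D/2$, interlacing gives $\sum_{b\ge a}N_{bb}\ge\sum_{j\ge a}\lambda_j\ge ca^{1-s}$. By the upper bound, the terms with $b\ge Ra$ contribute at most $ca^{1-s}/2$ when $R$ is a large enough constant. Hence $RaN_{aa}\ge ca^{1-s}/2$. For $a>D/2$, use $N_{aa}\ge\lambda_D$.
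\end{proof}

Corollary~\ref{cor:outlier} puts a constant fraction of $\Tr N$ on a single coordinate, however large $D$ is. In a uniformly random gauge, each coordinate carries a fraction $1/D$ in expectation.

\section{Gauge-Dependent Conditioning in Power-Law Matrix Sensing}
\label{sec:sensing}

We return to~\eqref{eq:bm}, where $\Gamma=\{U^\ast Q:Q\in\mathrm O(D)\}$. Put $W=\Sig^{1/2}U$, with rows $w_i$, and $N=W^\top W$. For a perturbation $X$ put $Y=\Sig^{1/2}X$. On $\Gamma$,
\begin{equation}
\label{eq:hess}
H[X,X]=\tfrac12\|YW^\top+WY^\top\|_F^2=\Tr(X^\top\Sig XN)+\Tr\bigl((W^\top Y)^2\bigr).
\end{equation}
This is the Kronecker-plus-exchange formula of~\citep{kyo}. The row blocks are $H_i=\sigma_i(N+w_iw_i^\top)$. The numbers $w_i^\top N^{-1}w_i$ lie in $[0,1]$ and sum to $D$. The blocks are therefore $K$-Kronecker with factor $N$ and
\begin{equation}
\label{eq:K}
K=1+\min\Bigl\{1,\ D\Big/\sum_{i\le V}i^{-s/2}\Bigr\}.
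\end{equation}

For a positive diagonal $P$, let $\lng(P^{-1}H)$ be the smallest nonzero eigenvalue, and let $\kappa(P^{-1}H)=\lambda_{\max}/\lng$. Write $\kappa_\alpha=\kappa(\Diag(H)^{-\alpha}H)$. The values $\alpha=0$, $\frac12$ and $1$ correspond to gradient descent, to Adam's metric $P_x$, and to Jacobi preconditioning.

\begin{theorem}[Adam removes the non-diagonal ill-conditioning]
\label{thm:sensing}
Let $\varepsilon_0=0$ and $V>D\ge2$. Fix $U^\ast$ whose first $D$ rows are linearly independent. For every $s\ge0$ and almost every initialisation in $\R^{V\times D}$, Adam settles at a stable point. Moreover, the following hold for all $s\ge0$ and $\alpha\in[0,1]$.
\begin{enumerate}
\item[(a)] At every stable point $U$, after a permutation of the columns,
\[
N\asymp\Diag(N),\qquad N_{aa}\asymp a^{-s},\qquad|U_{ia}|\lesssim(i/a)^{s/2},\qquad\kappa_\alpha\asymp(VD)^{(1-\alpha)s}.
\]
The first relation is in the semidefinite order, and all constants depend only on $U^\ast$.
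\item[(b)] At a fixed solution $U$ whose first row has no zero entry, $\kappa_\alpha\asymp V^{(1-\alpha)s}D^s$. Every positive diagonal $P$ has $\kappa(P^{-1}H)\gtrsim D^s$ there. The constants depend only on $U$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Settling.} The orbit $\Gamma$ is compact, and by~\eqref{eq:hess} the kernel of $H$ is $\{U\Omega:\Omega^\top=-\Omega\}$. So Assumption~\ref{ass} holds. The loss is coercive, so by (F2) the flow defining the basin converges to a critical point.

At a critical point, the residual $R=WW^\top-\Sig^{1/2}M^\ast\Sig^{1/2}$ satisfies $RW=0$. The matrix $WW^\top-R$ is positive semidefinite of rank $D$, and its two terms have orthogonal ranges. Hence $R\preceq0$ and $\operatorname{rank}W+\operatorname{rank}R=D$. If $R\ne0$, choose a unit $q\in\ker W$ and $z$ with $z^\top Rz<0$. The direction $Y=zq^\top$ has curvature $z^\top Rz<0$. By (F2) the basin has full measure, and Corollary~\ref{cor:settle} applies.

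\emph{The factor $N$.} Let $u_i$ be the rows of $U$, so that $N=\sum_ii^{-s}u_iu_i^\top$. Keeping only the first $j$ terms gives $\lambda_j\gtrsim j^{-s}$. Removing the first $j-1$ terms, which have total rank $j-1$, gives $\lambda_j\le j^{-s}\|U^\ast\|_F^2$. Hence $\lambda_{j+1}/\lambda_j\lesssim(1-1/D)^s$.

For $s$ above some $s_0(U^\ast)$, Theorem~\ref{thm:general}(c) with $K=2$ gives $N\asymp\Diag(N)$ at every stable point. For $s\le s_0$ the same holds because $N\asymp I$. The sorted diagonal entries are thus comparable to the eigenvalues. The bound on $U_{ia}$ follows from $i^{-s}U_{ia}^2\le N_{aa}$. In case (b), $U_{1a}^2\le N_{aa}\le\|U\|_F^2$, so $N_{aa}\asymp1$.

\emph{Condition numbers.} Let $P=\Diag(H)^\alpha$, so that $P_{ia}\asymp(\sigma_iN_{aa})^\alpha$. We have $H\preceq2D\,\Sig\otimes\Diag(N)$ and $\max_aN_{aa}\asymp1$. Hence $\lambda_{\max}(P^{-1}H)\asymp1$.

On the subspace where $W^\top Y$ is symmetric, the last term of~\eqref{eq:hess} is nonnegative. This subspace has codimension $\dim\ker H$. By the Courant--Fischer theorem,
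\begin{equation}
\label{eq:lower}
\lng(P^{-1}H)\gtrsim\sigma_V^{1-\alpha}\,\lambda_{\min}\bigl(\Diag(N)^{-\alpha}N\bigr).
\end{equation}

For the reverse bound, write $H=J^\ast J$ with $JX=(YW^\top+WY^\top)/\sqrt2$. For symmetric $E$, $J^\ast E=\sqrt2\,\Sig^{1/2}EW$. The nonzero eigenvalues of $P^{-1}H$ are the eigenvalues of $JP^{-1}J^\ast$ on the range of $J$. Since the first $D$ rows of $U^\ast$ span $\R^D$, there is $y\in\R^V$ with $U^{\ast\top}y=0$ and $y_V=1$. Let $z$ be the unit vector along $\Sig^{-1/2}y$. Then $W^\top z=0$ and $z^\top\Sig^{1-\alpha}z\le|y|^2\sigma_V^{1-\alpha}$. Let $q$ be a unit eigenvector of $N$ for $\lambda_D$, and put $w=Wq/\sqrt{\lambda_D}$. The matrix $E=zw^\top+wz^\top$ lies in the range of $J$, and its Rayleigh quotient gives
\begin{equation}
\label{eq:upper}
\lng(P^{-1}H)\le\lambda_D\sum_{i,a}\frac{\sigma_iz_i^2q_a^2}{P_{ia}}\lesssim\frac{\sigma_V^{1-\alpha}\lambda_D}{\min_aN_{aa}^\alpha}.
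\end{equation}
In case (a), both~\eqref{eq:lower} and~\eqref{eq:upper} are of order $(VD)^{-(1-\alpha)s}$. In case (b), both are of order $V^{-(1-\alpha)s}D^{-s}$.

Finally, scale an arbitrary positive diagonal $P$ so that $\lambda_{\max}(P^{-1}H)=1$. Then $P\succeq\Diag(H)$, so $\lng(P^{-1}H)\le\lng(\Diag(H)^{-1}H)$. In case (b) the right side is $\lesssim D^{-s}$.
\end{proof}

Theorem~\ref{thm:sensing} shows that the spectrum of $H$, which is the same in every gauge, does not determine Adam's conditioning. Taking $\alpha=\frac12$ gives $(VD)^{s/2}$ in Adam's gauge and $V^{s/2}D^s$ in a generic one. Taking $\alpha=1$ shows that the remaining ill-conditioning is entirely diagonal. The bound on $U_{ia}$ identifies the gauge: as $s\to\infty$, the selected factor approaches the lower-triangular Cholesky factor of $M^\ast$, up to the order and signs of its columns.

The constants above depend on $U^\ast$, and hence on $V$ and $D$. The next corollary tracks the dimensions.

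\begin{corollary}[Large vocabulary and large rank]
Let $\varepsilon_0=0$ and let $U^\ast$ have rank $D$.
\begin{enumerate}
\item[(a)] At every stable point and for $a\ne b$, $N_{ab}^2/(N_{aa}N_{bb})\le3D/\sum_{i\le V}i^{-s/2}$. For $s\le2$, which includes Zipf's law, this tends to zero as $V\to\infty$ at fixed $D$.
\item[(b)] Suppose $s>2$ and the rows of $U^\ast$ have unit length. The expected loss level in a uniformly random gauge is at least $c_s\sqrt D$ times the loss level at any stable point, where $c_s>0$ depends only on $s$.
\end{enumerate}
\end{corollary}

\begin{proof}
Part (a) combines Theorem~\ref{thm:general}(b) with~\eqref{eq:K}. For (b), put $S=\sum_ii^{-s/2}$, which is bounded in terms of $s$. The nuclear norm of $W$ is at most the sum of its row norms, so $\Tr N^{1/2}\le S$. By~\eqref{eq:trace}, $\sum_kH_{kk}^{1/2}\le640S^2$ at a stable point. For a uniformly random unit vector $q$, concavity of the square root gives
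\[
\E\sqrt{q^\top Nq}\ge\sqrt{\Tr N}\,\E|q_1|\ge\sqrt{2/(\pi D)} .
\]
In a random gauge we therefore have $\E\sum_kH_{kk}^{1/2}\ge S\sqrt{2D/\pi}$.
\end{proof}

\begin{remark}[Fixed designs and logistic embeddings]
Parts (a) and (b) of Theorem~\ref{thm:sensing} extend to any gauge-invariant loss satisfying Assumption~\ref{ass} whose Hessian on $\Gamma$ is within a factor $\Lambda$ of a multiple of~\eqref{eq:hess}. The blocks are then $2\Lambda$-Kronecker, each $\kappa_\alpha$ changes by a factor at most $\Lambda^2$, and the constants also depend on $\Lambda$. Settling holds almost everywhere in the basin. Two examples follow.
\begin{enumerate}
\item \emph{A fixed design of $m=1.5VD$ measurements, as in~\citep{kyo}, with label noise redrawn at each step.} The Hessian is the sample covariance of $m$ Gaussian vectors whose covariance has rank at most $VD$. By the extreme singular value bounds for Gaussian matrices~\citep{ds}, for each $s$ the factor $\Lambda$ is an absolute constant with probability at least $1-2e^{-cVD}$.
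\item \emph{Tied logistic embeddings.} Draw a token pair $(i,j)$ with probability proportional to $\sigma_i\sigma_j$ and a binary label with logit $M^\ast_{ij}$, and fit the logit $(UU^\top)_{ij}$. The Hessian reweights the squared entries in~\eqref{eq:hess} by $\cosh^{-2}(M^\ast_{ij}/2)$, so we may take $\Lambda=\max_{i,j}\cosh^2(M^\ast_{ij}/2)$. Here $N_{aa}$ is proportional to the mean square of embedding coordinate $a$ over tokens.
\end{enumerate}
\end{remark}

\section{Discussion}

\subsection{Relation to prior work}

\textbf{Slow dynamics near minimisers.}
Blanc et al.~\citep{blanc} identified the drift that label noise induces along a solution manifold. Li, Wang and Arora~\citep{lwa} described it through the limit map, following Katzenberger~\citep{katz}. The closest work to ours is that of Li, Wen and Lyu~\citep{lwl}. They showed that Adam with $1-\beta_2\asymp\eta^2$ and label noise reduces $\Tr\Diag(H)^{1/2}$, and they examined the consequences for generalisation in diagonal networks and matrix factorisation. Zhang et al.~\citep{zwll} refine that analysis. The potential $\Phi$ and the method of Appendix~\ref{app:flow} come from this line of work. What we add is the structure of all stable points on a gauge orbit, in Theorems~\ref{thm:deep}, \ref{thm:general} and~\ref{thm:sensing}.

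\textbf{Basis dependence of Adam.}
Adam's conditioning benefits are known to depend on the alignment of the Hessian with the axes~\citep{das,xie}. Singh~\citep{singh} studies its basis dependence in factored sensing, and SOAP~\citep{soap} supplies an aligned basis by explicit eigendecomposition. Privileged bases and outlier features were documented experimentally in~\citep{elhage,he}. Our results show that, in the regime of \S\ref{sec:setup}, a gauge symmetry lets Adam create the alignment itself.

\textbf{Explicit symmetry breaking.}
Sums of column norms of a factorisation give variational formulas for Schatten quasi-norms, with the singular value decomposition as a global minimiser~\citep{fan}. Non-uniform weight decay recovers principal axes in linear autoencoders~\citep{bao}. Both approaches add a penalty to the loss. Summing second-order conditions over a family of test directions is a standard device for Burer--Monteiro landscapes~\citep{mei}, and the proof of Theorem~\ref{thm:general}(a) uses it with a family adapted to the spectrum.

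\subsection{Limitations}

\begin{enumerate}
\item \textbf{Noise and initial state.} We assume persistent noise with covariance proportional to the Hessian, and we omit bias correction. The noiseless full-batch runs of~\citep{kyo} are not covered. Their denominators are attributed to edge-of-stability oscillations~\citep{kyofloor}.
\item \textbf{Order of limits.} We send $\eta\to0$ with the problem fixed. The theorems describe where Adam settles, and its conditioning and loss level there. They do not shorten the time needed to first reach $\Gamma$.
\item \textbf{Architecture.} We prove that the basin has full measure only for~\eqref{eq:bm}. Sections~\ref{sec:general} and~\ref{sec:sensing} take $\varepsilon_0=0$. We have not verified Assumption~\ref{ass} or the $K$-Kronecker condition for transformers.
\end{enumerate}

\section{Conclusion}

For small-step Adam under label noise, the zero modes of a factored model affect how well the other modes are preconditioned. In deep linear networks of minimal width with diagonal data covariances, drift along these modes turns Adam's diagonal denominator into the layerwise full-matrix preconditioner. In approximately Kronecker models, it moves the Hessian spectrum onto individual coordinates. In power-law matrix sensing, it removes a factor $D^{s/2}$ from Adam's preconditioned condition number.

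\appendix

\section{Derivation of the Slow Flow}
\label{app:flow}

We prove Proposition~\ref{prop:flow}. Put $\delta=1-\beta_2$, so that $\delta/\eta$ and $\eta^2/\delta$ are positive powers of $\eta$. By Assumption~\ref{ass}(iii), $\bar x$ exists for all positive times. Fix a horizon $\tau$.

\textbf{Identities for the limit map.}
We have $\partial_x\pi\,P^{-1}\nabla L=0$ on $\mathcal B$, and $\pi(x,v)=x$ for $x\in\Gamma$. At $x\in\Gamma$, differentiation gives
\begin{equation}
\label{eq:ids}
\partial_v\pi=0,\qquad\partial_x\pi\,P^{-1}H=0,\qquad\partial_x\pi|_{T_x\Gamma}=I .
\end{equation}
So $\partial_x\pi$ is the $P$-orthogonal projection onto $T_x\Gamma$. Differentiating twice in a direction $u$ gives
\[
2\partial_x^2\pi[u,P^{-1}Hu]+\partial_x\pi\,P^{-1}\nabla^3L[u,u]=0 .
\]
Summing over $u=P^{-1/2}e_k$ yields
\[
b(x,v):=\frac{\rho^2}2\partial_x^2\pi[P^{-1}HP^{-1}]=-\frac14\partial_x\pi\,P^{-1}\sum_k\frac{\rho^2\nabla H_{kk}}{P_{kk}} .
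\]
In particular, $b(x,h(x))=-\frac14\grad\Phi(x)$.

\textbf{Localisation.}
Let $\mathcal V\subset(0,\infty)^n$ be a compact box containing $v_0$ and $h(\bar x([0,\tau]))$. Let $\mathcal K_0$ be the union of $\bar x([0,\tau])\times\mathcal V$ with the closure of the trajectory from $(x_0,v_0)$ that defines $\pi$. Choose a compact neighbourhood $\mathcal K\subset\mathcal B$ of $\mathcal K_0$. Stop Adam when $(x_t,v_t)$ leaves $\mathcal K$ or $t$ reaches $\tau/\eta^2$. On a slightly larger compact subset of $\mathcal B$, the gradient vanishes only on $\Gamma$. By Assumption~\ref{ass}(i), on that set
\begin{equation}
\label{eq:pl}
L\asymp|\nabla L|^2\asymp\dist(\cdot,\Gamma)^2,\qquad|x-\pi(x,v)|\lesssim\dist(x,\Gamma).
\end{equation}

Write $R_t=\Ot(a_t)$ if, for every $\epsilon>0$, with probability tending to one, $|R_t|\le\eta^{-\epsilon}a_t$ at all times up to stopping. The moment bounds and a union bound give $g_t,m_t=\Ot(1)$ and $v_{t+1}-v_t=\Ot(\delta)$.

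We use one martingale estimate. Consider polynomially many sums, each of polynomially many martingale differences. Suppose a sum has total conditional variance $\Ot(a^2)$ and increments of $L^q$ norm $O_q(a')$ for every $q$, where $a$ and $a'$ are deterministic. Then it is $\Ot(a+a')$, simultaneously over the family. To see this, stop each sum before its conditional variance exceeds $\eta^{-\epsilon}a^2$. Apply the Burkholder--Rosenthal inequality~\citep{burk} with large $q$, and take a union bound.

\textbf{Step 1: approach to $\Gamma$.}
Write $P_t=P(v_t)$ and $z_t=x_t-\frac{\eta\beta_1}{1-\beta_1}P_t^{-1}m_t$. The update rule gives
\begin{equation}
\label{eq:z}
x_t-z_t=\Ot(\eta),\qquad z_{t+1}-z_t=-\eta P_t^{-1}g_{t+1}+\Ot(\eta\delta).
\end{equation}
Let $\xi_{t+1}=g_{t+1}-\nabla L(x_t)$. Taylor expansion and~\eqref{eq:pl} give, for some $c>0$,
\[
L(z_{t+1})\le(1-c\eta)L(z_t)-\eta\nabla L(z_t)^\top P_t^{-1}\xi_{t+1}+\Ot(\eta^2).
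\]
The martingale increment has conditional variance $O(\eta^2L(z_t))$. Unrolling the recursion first yields
\begin{equation}
\label{eq:crude}
L(z_t)\le e^{-c\eta t}L(x_0)+\Ot(\sqrt\eta).
\end{equation}
More generally, suppose $L(z_t)=\Ot(e^{-c\eta t/2}+\eta^\theta)$ with $\theta<1$. Then the weighted martingale sum is $\Ot([\eta(e^{-c\eta t/2}+\eta^\theta)]^{1/2})$, and the same bound on $L(z_t)$ follows with $(1+\theta)/2$ in place of $\theta$. Finitely many repetitions bring $\theta$ arbitrarily close to one. By the definition of $\Ot$,
\[
\dist(z_t,\Gamma)=\Ot(d_t),\qquad d_t:=e^{-c\eta t/4}+\sqrt\eta .
\]

\textbf{Step 2: motion of the projection.}
Put $\pi_t=\pi(z_t,v_t)$. Expand to second order in $z$ and first order in $v$, using~\eqref{eq:z}. The term containing $\nabla L(z_t)$ vanishes. By~\eqref{eq:ids}, the difference between $\nabla L(x_t)$ and $\nabla L(z_t)$ contributes $\Ot(\eta^2d_t)$. Therefore
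\begin{equation}
\label{eq:pi}
\pi_{t+1}-\pi_t=\eta^2b(\pi_t,v_t)+\delta\,\partial_v\pi\,\bigl(h(x_t)-v_t\bigr)+\mu_{t+1}+\Ot(\eta\delta+\eta^2d_t).
\end{equation}
Here $\partial_v\pi=\Ot(d_t)$, and $\mu_{t+1}$ is the martingale difference
\[
-\eta\,\partial_x\pi\,P_t^{-1}\xi_{t+1}
+\frac{\eta^2}2\partial_x^2\pi\bigl[P_t^{-1}(g_{t+1}g_{t+1}^\top-\mathcal C(x_t))P_t^{-1}\bigr]
+\delta\,\partial_v\pi\,\bigl(g_{t+1}^{\odot2}-h(x_t)\bigr).
\]
Its $L^q$ norms are $O_q(\eta)$. Its conditional variance is $\Ot(\eta^2d_t)$, because $\mathcal C$ is Lipschitz and $\partial_x\pi\,P^{-1}\mathcal C=0$ on $\Gamma$.

\textbf{Step 3: the second moment.}
The martingale estimate gives
\begin{equation}
\label{eq:v}
v_t=(1-\delta)^tv_0+\sum_{j<t}\delta(1-\delta)^{t-1-j}h(x_j)+\Ot(\sqrt\delta).
\end{equation}
Let $w=\lceil\delta^{-1}\log^2(1/\eta)\rceil$, so that $\eta^2w\to0$. For $t\le2w$ we have $\sum_{j<t}d_j=\Ot(\eta^{-1}+\sqrt\eta/\delta)$. Equations~\eqref{eq:pi} and~\eqref{eq:v} then give
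\begin{equation}
\label{eq:early}
\pi_t=\pi_0+o(1),\qquad v_t=(1-\delta)^tv_0+\bigl(1-(1-\delta)^t\bigr)h(\pi_0)+o(1).
\end{equation}

For $t\ge2w$ and $t-w\le j\le t$, we have $d_j\le2\sqrt\eta$. Summing~\eqref{eq:pi} over this window gives
\[
|\pi_t-\pi_j|=\Ot\bigl(\eta^2/\delta+\sqrt\eta+\eta^{5/4}/\sqrt\delta\bigr)=\Ot\bigl(\eta^2/\delta+\sqrt\eta\bigr).
\]
The older terms in~\eqref{eq:v} have total weight at most $e^{-\log^2(1/\eta)}$. Hence
\begin{equation}
\label{eq:slave}
v_t-h(\pi_t)=\Ot\bigl(\eta^2/\delta+\sqrt\eta\bigr)\qquad(t\ge2w).
\end{equation}

\textbf{Step 4: the limit.}
For $t\ge2w$, the second term on the right of~\eqref{eq:pi} is now $\Ot(\eta^{5/2}+\eta\delta)=o(\eta^2)$. Thus
\[
\pi_{t+1}-\pi_t=-\tfrac14\eta^2\grad\Phi(\pi_t)+\mu_{t+1}+o(\eta^2).
\]
The partial sums of $\mu_t$ are $\Ot(\eta^{1/4})$. By~\eqref{eq:early} and Gronwall's inequality, $\pi_t-\bar x(\eta^2t)\to0$ uniformly up to stopping, in probability.

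It remains to exclude an exit from $\mathcal K$. Fix a constant $u$. For $t\le u/\eta$ we have $v_t=v_0+o(1)$. By~\eqref{eq:z} and Gronwall's inequality, $x_t$ then follows the trajectory defining $\pi(x_0,v_0)$ up to $o(1)$. For $t\ge u/\eta$, \eqref{eq:pl} and~\eqref{eq:crude} give $|x_t-\pi_t|\le Ce^{-cu/2}+o(1)$. By~\eqref{eq:early} and~\eqref{eq:slave}, $v_t$ is within $o(1)$ of $\mathcal V$. For large $u$, the stopped process therefore stays in the interior of $\mathcal K$ with probability tending to one. This proves the first assertion.

\textbf{Step 5: the loss level.}
For $t\ge2w$, put $r_t=z_t-\pi_t=\Ot(\sqrt\eta)$ and $\Psi_t=\frac12r_t^\top P_tr_t=\Ot(\eta)$. We have
\[
r_{t+1}-r_t=-\eta P_t^{-1}g_{t+1}-\mu_{t+1}+\Ot(\eta^2).
\]
Taylor expansion at $\pi_t$ gives $r_t^\top\nabla L(x_t)=2L(x_t)+\Ot(\eta^{3/2})$. Since $\mu_{t+1}$ has conditional variance $\Ot(\eta^{5/2})$,
\[
\Psi_{t+1}-\Psi_t=-2\eta L(x_t)+\tfrac12\eta^2\rho^2\Tr\bigl(P_t^{-1}H(\pi_t)\bigr)+\mu'_{t+1}+o(\eta^2),
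\]
where $\mu'_{t+1}$ is a martingale difference with conditional variance $\Ot(\eta^3)$. Sum over $\tau_1\le\eta^2t<\tau_2$. The left side and the martingale sum both tend to zero, which gives~\eqref{eq:loss}. \qed

\end{document}
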